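\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ee}{\mathrm e}

\title{A Short Gap-Free Proof of the Expectation Error Bound\\ for Transfer Learning in Linear Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A narrow linear network trained on several tasks must share one representation among them, and this can lower its error on a chosen main task. Liu, Jung, Li, Feng and Zhao (2026) bounded this error in expectation at finite sample size. Their proof combines Wedin's $\sin\Theta$ theorem with tail bounds for both extreme singular values of a Gaussian matrix. We give a short proof that needs only the Eckart--Young--Mirsky theorem and the moments of a chi-square variable. It covers the full range of parameters and makes every constant explicit. It also proves more: the spectral gap in the hypothesis can be replaced by a single singular value, and the conditioning of the feature covariance drops out of the bound. With two more samples, the same argument gives a bound that needs no assumption on the realized noise.
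\end{abstract}

\section{Introduction}

In multi-task learning, related tasks are trained together in the hope that each profits from the labels of the others \citep{caruana}. A basic model of this practice is a linear network with one shared layer of width $q$ and a separate head for each task. With one main task and $K$ auxiliary tasks on common features, the tasks interact only if $q\le K$ \citep{wu}. The fitted model is then a rank-$q$ truncation of a random matrix.

Let $\hat w_m$ be the predictor that such a network learns for the main task from a training set $D$. The quantity of interest is its expected error on a fresh main task sample,
\[
E_K:=\E_{D,(x,y_m)}\big[(x^\top\hat w_m-y_m)^2\big].
\]
The main theorem of \citet[Section 4.1]{liu} bounds $E_K$ for $N$ samples in dimension $d$. It shows that a strong enough signal lowers the variance from order $d/N$ to order $q/N$. This paper gives an elementary proof of that theorem.

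\subsection{Our Contributions}

\paragraph{The bound.} We prove the theorem in the following stronger form.

\begin{theorem}[informal; see Theorem~\ref{th:main} and Corollary~\ref{co:liu}]
Let $W^*\Lambda$ be the weighted matrix of true task models, and let $w_m^*$ be the true main task model. If the $q$-th singular value of the signal is at least $r$ times the norm of the projected noise, then
\[
E_K-\sigma_m^2\le \mathcal O(1)\,\sigma_{q+1}^2(W^*\Lambda)+\mathcal O(1)\,\frac{\|w_m^*\|^2}{r^2}+\mathcal O\Big(\frac{\sigma_m^2}{N}\Big)\Big(\frac d{r^2}+q\Big).
\]
Here $\sigma_m^2$ is the main task noise variance, and the orders are shown for $d/N$ bounded away from $1$. The formal statement covers every $N>d+3$.
\end{theorem}

\paragraph{The proof.} Two observations do the work. Table~\ref{tab:1} lists what they replace.

The first concerns a signal $S$ and a perturbation $Z$. The crude estimate $\|[S+Z]_q-S\|\le\sigma_{q+1}(S)+2\|Z\|$ looks too weak to be useful, because it always exceeds the noise level. It suffices once we ask which of its two terms is larger. If $\sigma_{q+1}(S)$ is larger, the whole error is absorbed by the truncation term that the theorem already contains. If $\|Z\|$ is larger, the same estimate shows that the leading subspace moves by at most $3\|Z\|/\sigma_q(S)$. No spectral gap enters either case.

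The second concerns the Gram matrix $A$ of the whitened features. Testing $A$ or $A^{-1}$ against one independent Gaussian vector produces a product or a ratio of two chi-square variables. One high moment of each bounds the corresponding end of the spectrum at the required scale, even when $N-d$ is small. No tail probability has to be estimated or integrated.

\begin{table}[t]
\centering\small
\caption{Ingredients of the two proofs. Both also use the Eckart--Young--Mirsky theorem and the Cauchy--Schwarz inequality.}
\label{tab:1}
\medskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{p{0.22\textwidth}p{0.41\textwidth}p{0.27\textwidth}}
\hline
Step & \citet{liu} & This paper\\ \hline
Truncation error & Wedin's theorem and Weyl's inequality & two cases of a triangle inequality\\
Largest singular value & sub-Gaussian matrix tail bound, integrated & chi-square moments\\
Smallest singular value & Chen--Dongarra tail bound, integrated & the same computation\\
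Label noise & sub-Gaussian matrix moment bound & trace of a projection\\ \hline
\end{tabular}
\end{table}

\subsection{Related Work}

The only earlier proof of the bound that we know is that of \citet{liu}, and we keep its outline. In particular, it is their idea to pass to one column of a truncated matrix and to retain the projection of that column's noise onto the leading signal subspace. We bypass their column-wise bound on $[S+Z]_q-[S]_q$ and do not reprove it. Their results on linear regression are separate and are not discussed here.

Gap-free analysis of low-rank approximation is well established. The crude estimate above is standard, and \citet[Corollary 2, Theorem 6 and Lemma 1.5]{drineas} record the facts about residuals and subspace angles that we rederive below. \citet{luo} also bound the truncation error through the projected residual, for signals of exactly low rank. Sharper tools give spectral norm bounds \citep{tran} and row-wise bounds under random noise \citep{mehrotra}. Our addition is the case distinction that makes the elementary facts sufficient for a single column.

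Estimating a matrix norm with a random test vector is an idea used by \citet{dixon} and \citet{sankar}. \citet{burgisser} applied it to obtain tail bounds for rectangular pseudoinverses, and Lemma~\ref{lm:gauss} is a moment version of their argument. Taking a chi-square moment of order about half the degrees of freedom is a device found in \citet{halko}. Bounds of the order given by the lemma are known. For instance, the lower edge follows from the tail bound of \citet{chen}, which rests on the joint eigenvalue density. Related moment bounds are derived by tail integration in \citet{sarkar}. We assume none of these results.

\section{Problem Setup and Preliminaries}\label{sec:setup}

\paragraph{Notation.} We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\sigma_i(\cdot)$ for the $i$-th largest singular value, and $\kappa(\cdot)$ for the condition number. The standard basis vectors are $e_j$, and $\ee$ is Euler's number. The truncation $[C]_q$ keeps $q$ leading terms of a singular value decomposition (SVD) of $C$. Ties may be broken in any measurable way.

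The Eckart--Young--Mirsky (EYM) theorem \citep{eckart,mirsky} says that $\|C-[C]_q\|=\sigma_{q+1}(C)\le\|C-C'\|$ whenever $\operatorname{rank}(C')\le q$, and that the truncations are exactly the best rank-$q$ approximations in Frobenius norm. Approximating $FC$ by $F[C]_{i-1}$ gives the familiar inequality
\begin{equation}\label{eq:prod}
\sigma_i(FC)\le\|F\|\,\sigma_i(C).
\end{equation}

\paragraph{Data.} The model is that of \citet{liu}. The rows of $X\in\R^{N\times d}$ are independent $\mathcal N(0,\Sigma_x)$ vectors, where $N>d+3$ and $\Sigma_x$ is positive definite with $\|\Sigma_x\|=1$. Task $t\in\{1,\dots,K,m\}$ has labels $Y_t=Xw_t^*+\epsilon_t$, where $\epsilon_t\sim\mathcal N(0,\sigma_t^2I_N)$ is independent of $X$. We stack the tasks as columns, with the main task last, so that $Y=XW^*+\epsilon$. We write $e_m=e_{K+1}$. The orthogonal projection onto the column space of $X$ is $P_X$, and it has rank $d$ almost surely.

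\paragraph{Linear neural networks.} Fix weights $\lambda_k\ge0$ and put $\Lambda=\operatorname{diag}(\sqrt{\lambda_1},\dots,\sqrt{\lambda_K},1)$. Fix a width $1\le q\le\min(K,d)$. This includes the regime $q<K+1\ll d$ of \citet{liu}. Training returns
\[
\hat W\in\operatorname*{arg\,min}_{\operatorname{rank}(W)\le q}\|(XW-Y)\Lambda\|_F^2,\qquad \hat w_m=\hat We_m.
\]
Define the signal, the projected noise and their sum by
\[
S=XW^*\Lambda,\qquad Z=P_X\epsilon\Lambda,\qquad M=S+Z=P_XY\Lambda.
\]
The objective equals $\|XW\Lambda-M\|_F^2$ plus a constant, and every rank-$q$ truncation of $M$ has the form $XW\Lambda$ with $W$ feasible. Hence $X\hat W\Lambda=[M]_q$, which is the usual reduced-rank regression formula. Since $\Lambda e_m=e_m$,
\begin{equation}\label{eq:fit}
X(\hat w_m-w_m^*)=([M]_q-S)e_m.
\end{equation}

\paragraph{Learning goal.} A test sample has $x\sim\mathcal N(0,\Sigma_x)$, and $y_m$ is $x^\top w_m^*$ plus independent $\mathcal N(0,\sigma_m^2)$ noise. Therefore
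\[
E_K=\sigma_m^2+\E L,\qquad\text{where } L:=\|\Sigma_x^{1/2}(\hat w_m-w_m^*)\|^2.
\]

\section{The Generalization Error of Under-Parameterized Linear Networks}

Section~\ref{sec:statement} states our bound and deduces the theorem of \citet{liu} from it. Section~\ref{sec:proof} contains the complete proof.

\subsection{An Explicit Expectation Bound by a Gap-Free Column Estimate}\label{sec:statement}

Let $H=\Sigma_x^{1/2}W^*\Lambda$ be the whitened task matrix, with last column $h=\Sigma_x^{1/2}w_m^*$. Put
\[
a=\frac{\ee^2N}{(N-d-1)^2},\qquad b=\ee\,(N+d).
\]

\begin{theorem}\label{th:main}
For $r>0$, let $\Omega_r$ be the event that $\sigma_q(S)\ge r\|Z\|$. Then
\[
\E[L\,\mathbf 1_{\Omega_r}]\le 9ab\,\sigma_{q+1}^2(H)+18ab\,\frac{\|h\|^2}{r^2}+a\sigma_m^2\Big(\frac{18d}{r^2}+2q\Big)=:\mathcal U(r).
\]
In particular, $E_K\le\mathcal U(r)+\sigma_m^2$ if $\Omega_r$ has probability one.
\end{theorem}

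\begin{corollary}[the main theorem of \citealp{liu}]\label{co:liu}
Suppose that $(\sigma_q(S)-\sigma_{q+1}(S))/\|Z\|\ge r>1$ for all $X$ and $\epsilon$. Write $\rho=\frac{\sqrt N+\sqrt d}{\sqrt N-(d+3)/\sqrt N}$. Then
\begin{align*}
E_K&\le 2C_4\,\kappa(\Sigma_x)\,\rho^2\,\sigma_{q+1}^2(W^*\Lambda)+6C_4\,\kappa(\Sigma_x)\,\rho^2\Big(\frac{\|w_m^*\|}{r-1}\Big)^2\\
&\quad+6\sigma_m^2\frac{C_3}{\sigma_{\min}(\Sigma_x)}\bigg(\frac1{\sqrt N-\frac{d+1}{\sqrt N}}\bigg)^2\Big(C_1\frac d{(r-1)^2}+C_2q\Big)+\sigma_m^2,
\end{align*}
with the absolute constants $C_1=3$, $C_2=1/3$, $C_3=\ee^2$ and $C_4=9\ee^3/2$.
\end{corollary}

\begin{proof}
The hypothesis implies $\Omega_r$, so Theorem~\ref{th:main} applies. We have $\|h\|\le\|w_m^*\|$, and $\sigma_{q+1}(H)\le\sigma_{q+1}(W^*\Lambda)$ by \eqref{eq:prod}. Compare the two bounds term by term, using $ab\le\ee^3\rho^2$, $1/r\le1/(r-1)$ and $\kappa(\Sigma_x)=1/\sigma_{\min}(\Sigma_x)\ge1$.
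\end{proof}

\paragraph{Remark.} The original statement leaves $C_1,\dots,C_4$ unspecified. Its hypothesis also deserves a comment. Gaussian noise is unbounded, so a signal-to-noise condition can hold for \emph{all} $X$ and $\epsilon$ only if the weighted noise vanishes. Our proof makes no use of this degeneracy. Theorem~\ref{th:main} holds at every noise level and bounds the contribution of those training sets that satisfy the condition. Moreover, its proof uses the training noise only through $\E[\epsilon_m\epsilon_m^\top\mid X]\preceq\sigma_m^2I_N$, so it also covers bounded or truncated noise with this property. Section~\ref{sec:uncond} removes the condition altogether.

\medskip
The deterministic part of the proof is the following estimate.

\begin{theorem}\label{th:column}
Let $S,Z\in\R^{N\times n}$ be arbitrary, let $M=S+Z$, and let $1\le q<\min(N,n)$. Let $P$ be the orthogonal projection onto the span of $q$ leading left singular vectors of $S$. If $\theta\ge0$ and $\|Z\|\le\theta\,\sigma_q(S)$, then for every $j$,
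\[
\|([M]_q-S)e_j\|^2\le9\sigma_{q+1}^2(S)+18\theta^2\big(\|Se_j\|^2+\|Ze_j\|^2\big)+2\|PZe_j\|^2.
\]
\end{theorem}

\subsection{Proof of Theorem~\ref{th:main}}\label{sec:proof}

We first prove Theorem~\ref{th:column} and then average it over the training set.

\subsubsection{Bounding One Column of the Truncation Error}

\begin{proof}[Proof of Theorem~\ref{th:column}]
Write $\tau=\sigma_{q+1}(S)$, $s=Se_j$ and $z=Ze_j$. By the EYM theorem, $\|M-[M]_q\|\le\|M-[S]_q\|\le\tau+\|Z\|$, so
\begin{equation}\label{eq:crude}
\|[M]_q-S\|\le\tau+2\|Z\|.
\end{equation}
If $\|Z\|\le\tau$, the right side is at most $3\tau$ and we are done.

Suppose that $\|Z\|>\tau$, which forces $\sigma_q(S)>0$. Let $[S]_q=U\Gamma V^\top$ be the SVD with $\Gamma\in\R^{q\times q}$, so that $P=UU^\top$. Likewise, write $[M]_q=\hat PM$ with $\hat P=\hat U\hat U^\top$, where $\hat U$ holds $q$ leading left singular vectors of $M$. Since $I-\hat P$ annihilates $[M]_q$, inequality \eqref{eq:crude} gives $\|(I-\hat P)S\|\le3\|Z\|$. As $U=SV\Gamma^{-1}$, we obtain
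\[
\|\hat P(I-P)\|=\|(I-\hat P)P\|\le\frac{3\|Z\|}{\sigma_q(S)}\le3\theta.
\]
The first two norms agree because each has square $1-\sigma_q^2(\hat U^\top U)$. Splitting $z$ and $s$ along $P$ and $I-P$ now yields
\[
\|\hat Pz\|\le\|Pz\|+3\theta\|z\|,\qquad \|(I-\hat P)s\|\le3\theta\|s\|+\tau.
\]
Finally, $([M]_q-S)e_j=\hat Pz-(I-\hat P)s$ is a difference of orthogonal vectors. Its squared norm is therefore at most $2\|Pz\|^2+18\theta^2(\|z\|^2+\|s\|^2)+2\tau^2$.
\end{proof}

\subsubsection{Bounding the Expectations with One Gaussian Vector}

Write $X=G\Sigma_x^{1/2}$, where $G$ has independent $\mathcal N(0,1)$ entries. Set
\[
A=G^\top G,\qquad \alpha=\|A^{-1}\|=\|G^\dagger\|^2,\qquad \beta=\|A\|=\|G\|^2.
\]

\begin{lemma}\label{lm:gauss}
For every integer $1\le t\le(N-d)/2$, we have $\E\alpha^t\le a^t$ and $\E\beta^t\le b^t$.
\end{lemma}

\begin{proof}
For an integer $p\ge1$, let $c_p=1\cdot3\cdots(2p-1)$, the $2p$-th moment of $\mathcal N(0,1)$. Concavity of the logarithm gives $\log c_p\ge\frac12\int_0^{2p}\log x\,dx$, that is, $c_p\ge(2p/\ee)^p$. The chi-square moment formulas give
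\begin{align*}
\E(\chi_k^2)^p&=k(k+2)\cdots(k+2p-2)\le(k+p)^p &&\text{by the AM--GM inequality},\\
\E(\chi_k^2)^{-p}&=\frac1{(k-2)(k-4)\cdots(k-2p)}\le\frac1{c_p} &&\text{if } k\ge2p+1.
\end{align*}

Let $g\sim\mathcal N(0,I_d)$ be independent of $G$, and let $C$ be either $A$ or $A^{-1}$. If $u$ is a top unit eigenvector of $C$, then $g^\top Cg\ge\|C\|(u^\top g)^2$, and $u^\top g$ is standard normal given $G$. On the other hand, given $g$, rotation invariance of $G$ shows that $g^\top Cg$ has the law of $\|g\|^2C_{11}$. Taking $p$-th moments,
\begin{equation}\label{eq:probe}
c_p\,\E\|C\|^p\le\E(g^\top Cg)^p\le(d+p)^p\,\E(C_{11})^p.
\end{equation}

For $C=A$, we have $C_{11}\sim\chi_N^2$. With $p=N$, inequality \eqref{eq:probe} gives
\[
(\E\beta^p)^{1/p}\le\frac{\ee}{2p}(d+p)(N+p)=b.
\]
For $C=A^{-1}$, the Schur complement formula identifies $1/C_{11}$ as the squared distance from the first column of $G$ to the span of the other $d-1$ columns. Thus $1/C_{11}\sim\chi^2_{N-d+1}$. With $p=\lfloor(N-d)/2\rfloor$, we have $N-d-1\le2p\le N-d$, and \eqref{eq:probe} gives
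\[
(\E\alpha^p)^{1/p}\le\Big(\frac{\ee}{2p}\Big)^2(d+p)\le a.
\]
In both cases $t\le p$, so Jensen's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
By \eqref{eq:fit}, $L=\|G^\dagger([M]_q-S)e_m\|^2\le\alpha\|([M]_q-S)e_m\|^2$. Since $S=GH$, we have $\|Se_m\|^2\le\beta\|h\|^2$, and $\sigma_{q+1}^2(S)\le\beta\sigma_{q+1}^2(H)$ by \eqref{eq:prod}. Put $z=Ze_m=P_X\epsilon_m$. Whenever $\|Z\|\le\theta\sigma_q(S)$, Theorem~\ref{th:column} gives
\begin{equation}\label{eq:pointwise}
L\le9\alpha\beta\,\sigma_{q+1}^2(H)+18\theta^2\big(\alpha\beta\|h\|^2+\alpha\|z\|^2\big)+2\alpha\|Pz\|^2.
\end{equation}
With $\theta=1/r$, the right side bounds $L\mathbf 1_{\Omega_r}$ almost surely. The quantities $\alpha$, $\beta$ and $P$ depend only on $X$, and
\[
\E\big[\|z\|^2\mid X\big]=\sigma_m^2\operatorname{Tr}(P_X)=\sigma_m^2d,\qquad
\E\big[\|Pz\|^2\mid X\big]=\sigma_m^2\operatorname{Tr}(PP_X)\le\sigma_m^2q.
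\]
Because $N-d\ge4$, Lemma~\ref{lm:gauss} gives $\E\alpha\le a$ and $\E[\alpha\beta]\le(\E\alpha^2\,\E\beta^2)^{1/2}\le ab$. The right side of \eqref{eq:pointwise} therefore has expectation at most $\mathcal U(r)$.
\end{proof}

\section{Removing the Condition on the Realized Noise}\label{sec:uncond}

The proof of the main theorem is now complete. As a by-product, we may let $\theta$ be random in \eqref{eq:pointwise}. This bounds the full expectation under Gaussian noise, in terms of a ratio that depends only on the model parameters.

\begin{corollary}\label{co:uncond}
Let $\nu^2=\sigma_m^2+\sum_{k=1}^K\lambda_k\sigma_k^2$. If $N\ge d+6$, $\nu>0$ and $\sigma_q(H)>0$, then
\[
E_K\le\mathcal U(\bar r)+\sigma_m^2,\qquad\text{where }\ \bar r=\frac{\sigma_q(H)}{\nu\sqrt{a(d+2)}}.
\]
\end{corollary}

\begin{proof}
Since $H=G^\dagger S$, inequality \eqref{eq:prod} gives $\sigma_q(H)\le\sqrt\alpha\,\sigma_q(S)$. So \eqref{eq:pointwise} holds almost surely with $\theta^2=\alpha\|Z\|_F^2/\sigma_q^2(H)$. Given $X$, the squared norm of the $k$-th column of $Z$ has the law of $\lambda_k\sigma_k^2\chi_d^2$ for $k\le K$, and $\|z\|^2$ has the law of $\sigma_m^2\chi_d^2$. Summing over columns, and applying Cauchy--Schwarz to each summand for the second estimate,
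\[
\E\big[\|Z\|_F^2\mid X\big]=d\nu^2,\qquad \E\big[\|Z\|_F^2\|z\|^2\mid X\big]\le d(d+2)\nu^2\sigma_m^2.
\]
Lemma~\ref{lm:gauss} and H\"older's inequality give $\E\alpha^2\le a^2$ and $\E[\alpha^2\beta]\le(\E\alpha^3)^{2/3}(\E\beta^3)^{1/3}\le a^2b$. Hence $\E[\theta^2\alpha\beta]\le ab/\bar r^2$ and $\E[\theta^2\alpha\|z\|^2]\le a\sigma_m^2d/\bar r^2$. The other two terms of \eqref{eq:pointwise} are bounded as before.
\end{proof}

\paragraph{Remark.} Corollary~\ref{co:uncond} can certify that auxiliary data help under nondegenerate Gaussian noise. Least squares on the main task alone has error $E_0=\sigma_m^2+\sigma_m^2\,\E\operatorname{Tr}(A^{-1})=\sigma_m^2+\sigma_m^2d/(N-d-1)$. Suppose that $\sigma_m>0$, $d\ge30q$ and $N\ge2d+2$, and that $w_1^*,\dots,w_K^*$ span a $q$-dimensional space containing $w_m^*$. Then $\sigma_{q+1}(H)=0$. As a common auxiliary weight tends to infinity and the auxiliary noise levels tend to zero, $\bar r\to\infty$, and so
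\[
\mathcal U(\bar r)\to2aq\sigma_m^2\le\frac{4\ee^2q\,\sigma_m^2}{N-d-1}<E_0-\sigma_m^2.
\]
Thus $E_K<E_0$ whenever the common weight is large enough and the auxiliary noise is small enough.

\section{Conclusion}

The expectation bound of \citet{liu} follows from two short arguments. A comparison of the noise with the discarded part of the signal replaces the $\sin\Theta$ theorem, and one Gaussian test vector replaces both random matrix tail bounds. The resulting estimate has explicit constants, needs no spectral gap, and does not involve the condition number of the feature covariance. It also extends to an expectation over all training sets with unbounded Gaussian noise.

\begin{thebibliography}{99}

\bibitem[B\"urgisser and Cucker(2010)]{burgisser}
P.~B\"urgisser and F.~Cucker. Smoothed analysis of Moore--Penrose inversion. arXiv:1002.4690, 2010.

\bibitem[Caruana(1997)]{caruana}
R.~Caruana. Multitask learning. \emph{Machine Learning}, 28:41--75, 1997.

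\bibitem[Chen and Dongarra(2005)]{chen}
Z.~Chen and J.~J. Dongarra. Condition numbers of Gaussian random matrices. \emph{SIAM Journal on Matrix Analysis and Applications}, 27(3):603--620, 2005.

\bibitem[Dixon(1983)]{dixon}
J.~D. Dixon. Estimating extremal eigenvalues and condition numbers of matrices. \emph{SIAM Journal on Numerical Analysis}, 20(4):812--814, 1983.

\bibitem[Drineas and Ipsen(2018)]{drineas}
P.~Drineas and I.~C.~F. Ipsen. Low-rank matrix approximations do not need a singular value gap. arXiv:1801.00670, 2018.

\bibitem[Eckart and Young(1936)]{eckart}
C.~Eckart and G.~Young. The approximation of one matrix by another of lower rank. \emph{Psychometrika}, 1(3):211--218, 1936.

\bibitem[Halko et~al.(2011)]{halko}
N.~Halko, P.-G. Martinsson, and J.~A. Tropp. Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions. \emph{SIAM Review}, 53(2):217--288, 2011.

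\bibitem[Liu et~al.(2026)]{liu}
M.~Liu, C.~Jung, R.~Li, X.~Feng, and H.~Zhao. Expectation error bounds for transfer learning in linear regression and linear neural networks. arXiv:2603.28739, 2026.

\bibitem[Luo et~al.(2020)]{luo}
Y.~Luo, R.~Han, and A.~R. Zhang. A Schatten-$q$ low-rank matrix perturbation analysis via perturbation projection error bound. arXiv:2008.01312, 2020.

\bibitem[Mehrotra et~al.(2026)]{mehrotra}
A.~Mehrotra, P.~Tran, V.~H. Vu, and M.~Zampetakis. Improved guarantees for heterogeneous treatment-effect estimation via matrix completion. arXiv:2605.30319, 2026.

\bibitem[Mirsky(1960)]{mirsky}
L.~Mirsky. Symmetric gauge functions and unitarily invariant norms. \emph{Quarterly Journal of Mathematics}, 11(1):50--59, 1960.

\bibitem[Sankar et~al.(2006)]{sankar}
A.~Sankar, D.~A. Spielman, and S.-H. Teng. Smoothed analysis of the condition numbers and growth factors of matrices. \emph{SIAM Journal on Matrix Analysis and Applications}, 28(2):446--476, 2006.

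\bibitem[Sarkar et~al.(2026)]{sarkar}
P.~Sarkar, K.~Khare, and S.~Srivastava. Moment bounds for condition numbers and singular values of high-dimensional Gaussian random matrices: Applications and limitations. arXiv:2602.21487, 2026.

\bibitem[Tran et~al.(2025)]{tran}
P.~Tran, N.~K. Vishnoi, and V.~H. Vu. Spectral perturbation bounds for low-rank approximation with applications to privacy. arXiv:2510.25670, 2025.

\bibitem[Wu et~al.(2020)]{wu}
S.~Wu, H.~R. Zhang, and C.~R\'e. Understanding and improving information transfer in multi-task learning. In \emph{International Conference on Learning Representations}, 2020.

\end{thebibliography}

\end{document}
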